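\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A direct proof of global linear convergence for the
difference-of-convex algorithm, with application to log-determinant problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jiang showed that the difference-of-convex algorithm (DCA) on a compact
convex set converges linearly to the global optimal value under an extended
Polyak--{\L}ojasiewicz (PL) condition. We derive their theorem, with the same
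rate, from one comparison of two values of the subproblem objective. The
right-hand side of the PL condition is exactly the amount by which this
objective overestimates the original one. The proof therefore needs no descent
identity and no conversion between primal and dual Bregman distances.
Separately, we revisit the three log-determinant problems to which the theorem
was applied. We verify the PL condition for two of them and give a
counterexample for the remaining one.
\end{abstract}

\section{Introduction}

The subject of this paper is the difference-of-convex (DC) program
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\text{minimize} & f(x)=g(x)-h(x)\\
\text{subject to} & x\in\cC,
\end{array}
\end{equation}
with differentiable convex functions $g$, $h$ and a convex set $\cC$. From a
point $x^{(0)}\in\cC$, the \emph{difference-of-convex algorithm} (DCA)
generates
\begin{equation}\label{eq:dca}
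x^{(k+1)}\in\argmin_{x\in\cC}\big(g(x)-\inprod{\nabla h(x^{(k)})}{x}\big).
\end{equation}
The main theorem of Yao and Jiang \cite[Theorem~1]{YJ23} states that, under an
extended Polyak--{\L}ojasiewicz (PL) condition with constant $\mu$, every step
divides the optimality gap by at least $1+\mu$.

Their condition involves a Bregman distance in the dual space. Their proof
converts it to a primal distance, inserts that into an exact formula for
$f(x^{(k)})-f(x^{(k+1)})$, and discards a second distance by convexity of $g$.
We show that all three steps can be omitted. The sum of $f$ and the dual
distance already is the function that DCA minimizes, and the theorem follows by
comparing its values at $x^{(k+1)}$ and $x^{(k)}$. The earlier proof is not
long, and our ingredients are standard; the gain is that no intermediate
estimate remains between the hypothesis and the conclusion.

Section~\ref{sec:prelim} gives the definitions and describes earlier proofs.
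Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:probs}, on which
that proof does not depend, examines the PL condition in the applications
of \cite{YJ23}. Section~\ref{sec:conclusion} concludes.

\section{Background and related work}\label{sec:prelim}

We work in a Euclidean space with norm $\|\cdot\|$. For matrices this is the
Frobenius norm, and $\preceq$ is the semidefinite order. The normal cone of
$\cC$ at $x$ is
$N_\cC(x)=\{y\mid\inprod{y}{u-x}\le0\text{ for all }u\in\cC\}$, and the
conjugate of $h$ is $h^*(v)=\sup_u(\inprod{v}{u}-h(u))$.

\subsection{Bregman distances}

The Bregman distances generated by $h$ and $h^*$ are
\begin{align*}
d_h(u,x)&=h(u)-h(x)-\inprod{\nabla h(x)}{u-x},\\
d_{h^*}(v,\nabla h(x))&=h^*(v)-h^*(\nabla h(x))-\inprod{x}{v-\nabla h(x)}.
\end{align*}
In the second line $x$ serves as the subgradient of $h^*$ at $\nabla h(x)$, as
in \cite{YJ23} and \cite[\S6.1]{OLP25}, and the value $+\infty$ is allowed.
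Since $h$ is convex, the supremum defining $h^*(\nabla h(x))$ is attained at
$u=x$. Thus $h^*(\nabla h(x))$ is finite, and the definition reads
\begin{equation}\label{eq:gap}
d_{h^*}(v,\nabla h(x))=h(x)-\inprod{v}{x}+h^*(v).
\end{equation}
This is the classical Fenchel--Young gap.

\subsection{Convergence analyses of DCA}

Abbaszadehpeivasti, de Klerk and Zamani \cite{AdZ24} obtain a linear rate under
the classical PL inequality by performance estimation. Faust, Fawzi and
Saunderson \cite{FFS23} interpret DCA as a Bregman proximal point method,
introduce the DC PL condition, and prove a linear rate under it. Yao and Jiang
adapt this condition to \eqref{eq:prob}. Their proof passes through the
relations
\begin{gather}
d_{h^*}(\nabla h(x^{(k)}),\nabla h(x^{(k+1)}))=d_h(x^{(k+1)},x^{(k)}),
\label{eq:old1}\\
f(x^{(k)})-f(x^{(k+1)})=d_h(x^{(k+1)},x^{(k)})+d_g(x^{(k)},x^{(k+1)}),
\label{eq:old2}
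\end{gather}
and $d_g\ge0$. (With constraints, the right-hand side of \eqref{eq:old2} needs
an additional normal-cone term, which is nonnegative and so does no harm.)
Oikonomidis, Laude and Patrinos \cite{OLP25} later treated generalized
convexity. They express the decrease of the objective through a primal and a
dual gap function, and obtain linear rates under a PL inequality that covers
the one in \cite{FFS23}. Gratton and Toint \cite{GT26} simplify the proof of a
different result, the sublinear rate for the gradient norm.

The works \cite{FFS23,YJ23,OLP25} are the closest to ours. We take from
\cite{FFS23} the view of the subproblem as ``$f$ plus a distance''. Comparing
the subproblem objective at consecutive iterates is the usual
majorization--minimization argument \cite{SBP17}; for its form in DC duality,
see \cite{PL97} and \cite[Proposition~3.1]{OLP25}. Our observation is that,
in view of \eqref{eq:gap}, this comparison alone suffices.

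\section{Global convergence of DCA}\label{sec:conv}

\subsection{The theorem and its proof}

We use the hypotheses of \cite{YJ23}.

\begin{assumption}\label{assume}
Problem \eqref{eq:prob} has the following properties.
\begin{enumerate}
\item Both $g$ and $h$ are closed convex functions, continuously differentiable
on their domains.
\item The set $\cC\subseteq\dom g\cap\dom h$ is compact and convex.
\item The optimal value $f^\star$ is finite and attained.
\item Every subproblem \eqref{eq:dca} has a solution.
\item There are $\mu>0$ and $r>0$ such that
\begin{equation}\label{eq:pl}
\mu(f(x)-f^\star)\le d_{h^*}(\nabla g(x)+y,\nabla h(x))
\quad\text{for all }x\in\cC,\ y\in N_\cC(x),\ \|y\|\le r,
\end{equation}
and $r\ge\|\nabla h(x^{(k)})-\nabla g(x^{(k+1)})\|$ for all $k$.
\end{enumerate}
\end{assumption}

The last requirement holds, for example, if
$r\ge\max_\cC\|\nabla g\|+\max_\cC\|\nabla h\|$. In \cite{YJ23} the size of $r$
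is left implicit in the assumption, and this bound is invoked inside the proof.
We state it because the theorem is false without it
(Section~\ref{sec:radius}).

\begin{theorem}[Yao and Jiang]\label{thm:main}
Under Assumption~\ref{assume}, for every $k\ge0$,
\[
f(x^{(k+1)})-f^\star\le\frac{1}{1+\mu}\big(f(x^{(k)})-f^\star\big).
\]
\end{theorem}

\begin{proof}
Let $v=\nabla h(x^{(k)})$ and $x^+=x^{(k+1)}$. By \eqref{eq:dca} and
\eqref{eq:gap}, the point $x^+$ minimizes
\[
m(x):=f(x)+d_{h^*}(v,\nabla h(x))=g(x)-\inprod{v}{x}+h^*(v)
\]
over $\cC$. Hence $y=v-\nabla g(x^+)\in N_\cC(x^+)$, and \eqref{eq:pl} with
this $y$ gives
\[
f(x^+)+\mu\big(f(x^+)-f^\star\big)\le m(x^+)\le m(x^{(k)})=f(x^{(k)}).
\qedhere
\]
\end{proof}

The last equality is $d_{h^*}(v,v)=0$. Neither the convexity of $g$ nor the
compactness of $\cC$ was used.

\subsection{The role of the radius}\label{sec:radius}

The following example shows that the requirement on $r$ cannot be dropped. In
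the plane, let
\[
h(s,t)=\tfrac12(s+4t)^2,\qquad g(s,t)=h(s,t)+\tfrac12s-4t,\qquad
\cC=[0,1]\times\{0\}.
\]
On $\cC$ we have $f=s/2$, $\nabla h=(s,4s)$ and $\nabla g=(s+\frac12,4s-4)$.
The conjugate $h^*$ is finite only on the line $v_2=4v_1$, so the right-hand
side of \eqref{eq:pl} is finite only if $y_2=6+4y_1$. At a nonoptimal point
every normal vector has $y_1\ge0$. Therefore \eqref{eq:pl} holds for every
$r<6$ and every $\mu>0$. However, DCA maps $(1,0)$ to $(\frac12,0)$, which
violates the conclusion when $\mu>1$.

Here $\|\nabla g(x)\|+\|\nabla h(x)\|\le\frac32+\sqrt{17}<6$ on $\cC$. So the
condition $r>\|\nabla g(x)\|+\|\nabla h(x)\|$ in the proof of \cite{YJ23} has
to be read with the two norms maximized separately.

\section{Application to log-determinant problems}\label{sec:probs}

Formula \eqref{eq:gap} also helps to verify \eqref{eq:pl}. Call $E$ a
\emph{tangent direction} at $X\in\cC$ if $\inprod{Y}{E}\le0$ for all
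$Y\in N_\cC(X)$. For such $E$ and $Y$, testing the supremum in $h^*$ at the
single point $X-\mu E$ gives
\begin{align}
d_{h^*}(\nabla g(X)+Y,\nabla h(X))
&\ge-\mu\inprod{\nabla g(X)}{E}+h(X)-h(X-\mu E)\label{eq:test1}\\
&=-\mu\inprod{\nabla f(X)}{E}-d_h(X-\mu E,X).\label{eq:test2}
\end{align}
The bound does not depend on $Y$, so it serves for every radius $r$. Each
log-determinant below has its natural domain, on which its argument is positive
definite.

\subsection{Gaussian broadcast channel with private messages}

Given $\Sigma_1,\Sigma_2\succ0$, $C\succeq0$ and $\lambda>1$, consider
\eqref{eq:prob} with
\begin{equation}\label{eq:private}
g(X)=-\log\det(X+\Sigma_1),\quad h(X)=-\lambda\log\det(X+\Sigma_2),\quad
\cC=\{X\mid0\preceq X\preceq C\}.
\end{equation}
Linear convergence is asserted in \cite[Proposition~1]{YJ23}. The argument
there needs a positive lower bound on $\|Y-Y^\star\|$ over normal vectors $Y$,
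where $Y^\star$ is the optimal multiplier, and this fails at $Y=Y^\star$. We
give a different argument. Its auxiliary covariance $S$ is in the spirit of
channel enhancement \cite{WSS06}. Uniqueness of the minimizer is known
\cite{LNY22}, but we do not assume it.

\begin{prop}\label{prop:private}
Choose $a,b>0$ with $aI\preceq\Sigma_i$ and $C+\Sigma_i\preceq bI$ for
$i=1,2$, and let $\kappa=b/a$. Problem \eqref{eq:private} satisfies
\eqref{eq:pl} for every $r$, with $\mu=(\lambda-1)/(4\lambda^2\kappa^6)$. Its
minimizer is unique, and the DCA iterates converge to it linearly.
\end{prop}

\begin{proof}
Fix $X,U\in\cC$. Put $\Delta=U-X$, $A=(X+\Sigma_1)^{-1}$,
$B=(X+\Sigma_2)^{-1}$ and $\varphi(K)=\log\det(I+K\Delta)$. Then
$\nabla f(X)=\lambda B-A$ and
\begin{equation}\label{eq:split}
f(U)-f(X)=\lambda\big(\varphi(B)-\varphi(A/\lambda)\big)
+\big(\lambda\varphi(A/\lambda)-\varphi(A)\big).
\end{equation}

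Every $K$ on the segment from $A/\lambda$ to $B$ satisfies
$0\prec K\preceq(X+aI)^{-1}$. Thus $K=(X+S)^{-1}$ with $S\succeq aI$, and
$I+K\Delta=(X+S)^{-1}(U+S)$ has positive determinant. By the mean value
theorem, the first term of \eqref{eq:split} equals $\inprod{\nabla f(X)}{E}$,
where, for one such $K$,
\[
E=\nabla\varphi(K)=\Delta(U+S)^{-1}(X+S)=\Delta-\Delta(U+S)^{-1}\Delta.
\]
The spectral norm of $\Delta$ is at most $b-a$, so $E\preceq bI$ and
$\|E\|\le\kappa\|\Delta\|$. Also, $E$ is the derivative at $t=0$ of the curve
\[
\big((1-t)(X+S)^{-1}+t(U+S)^{-1}\big)^{-1}-S,\qquad0\le t\le1.
\]
This curve starts at $X$ and stays in $\cC$, because inversion reverses the
semidefinite order. Hence $E$ is a tangent direction at $X$.

The second term of \eqref{eq:split} is $\sum_i\psi(s_i)$, where the
$s_i\in(-1,\kappa-1]$ are the eigenvalues of $A^{1/2}\Delta A^{1/2}$ and
\[
\psi(s)=\lambda\log(1+s/\lambda)-\log(1+s)
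=\int_0^s\frac{(1-1/\lambda)\,t\,dt}{(1+t)(1+t/\lambda)}
\ge\frac{\lambda-1}{2\lambda\kappa^2}\,s^2
\]
on that interval. Since $\sum_is_i^2\ge\|\Delta\|^2/b^2$, we obtain
\begin{equation}\label{eq:growth}
f(U)-f(X)\ge\inprod{\nabla f(X)}{E}+c\|\Delta\|^2,\qquad
c=\frac{\lambda-1}{2\lambda\kappa^2b^2}.
\end{equation}

As $\mu b\le a/2$, we have $X-tE+\Sigma_2\succeq(a/2)I$ for $0\le t\le\mu$. The
Hessian of $h$ is at most $4\lambda/a^2$ along this segment, so
\[
d_h(X-\mu E,X)\le2\lambda\mu^2\kappa^2\|\Delta\|^2/a^2=\mu c\|\Delta\|^2.
\]
By \eqref{eq:growth}, the expression \eqref{eq:test2} is therefore at least
$\mu(f(X)-f(U))$. Taking for $U$ a minimizer $X^\star$ proves \eqref{eq:pl}.

Finally, take $X=X^\star$ in \eqref{eq:growth}. Then
$\inprod{\nabla f(X^\star)}{E}\ge0$, so $f(U)-f^\star\ge c\|U-X^\star\|^2$ for
all $U\in\cC$. This gives uniqueness, and Theorem~\ref{thm:main} gives
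$c\|X^{(k)}-X^\star\|^2\le(1+\mu)^{-k}(f(X^{(0)})-f^\star)$.
\end{proof}

\subsection{Gaussian broadcast channel with common messages}

The second problem has $\cC=\{(X,Z)\mid X,Z\succeq0,\ X+Z\preceq C\}$ and
\begin{align*}
g(X,Z)&=-\beta\log\det(X+Z+\Sigma_2)-\log\det(X+\Sigma_1),\\
h(X,Z)&=-\alpha\log\det(X+Z+\Sigma_1)-\lambda\log\det(X+\Sigma_2).
\end{align*}
Global convergence is asserted in \cite[Proposition~3]{YJ23} for all
$\alpha\in[0,1]$, $\beta>0$ and $\lambda>1$. It does not hold on this whole
range. Take the scalar data
\[
\Sigma_1=1,\quad\Sigma_2=3,\quad C=7,\quad\alpha=1,\quad\beta=2,\quad\lambda=3.
\]
Then $\nabla f(0,0)=(\frac13,\frac13)$, so the origin solves its own DCA
subproblem. It is the only solution, since $g$ is strictly convex. Thus DCA
started at the origin stays there, although $f(0,7)-f(0,0)=\log(18/25)<0$. By
Theorem~\ref{thm:main}, Assumption~\ref{assume} fails for this instance.

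\subsection{Generalized Brascamp--Lieb inequality}

In the third problem the variable is a block diagonal matrix
$X=\diag(X_1,\dots,X_p)$, and
\begin{equation}\label{eq:bl}
g(X)=-\sum_{i=1}^p\beta_i\log\det X_i,\qquad
h(X)=-\sum_{j=1}^q\alpha_j\log\det(A_jXA_j^T+\rho I),
\end{equation}
with $\alpha_j\ge0$ and $\rho>0$. Linear convergence is stated without proof in
\cite[Proposition~5]{YJ23}. We prove it for the objective values when all
$\beta_i>0$ and $C=\diag(C_1,\dots,C_p)\succ0$. Since $g$ is infinite at
singular matrices, we take $\cC=\{X\mid0\prec X\preceq C\}$. This set is not
closed, but $g$ is a barrier for the missing boundary, so the problem and all
subproblems attain their minima. The tangent direction used below comes from
the geodesically convex formulations in \cite{SVY18,WS22}.

\begin{prop}\label{prop:bl}
Under these conditions there is $\mu>0$ for which problem \eqref{eq:bl}
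satisfies \eqref{eq:pl} for every $r$. Consequently
$f(X^{(k)})-f^\star\le(1+\mu)^{-k}(f(X^{(0)})-f^\star)$.
\end{prop}

\begin{proof}
Fix a minimizer $U$. All bounds below are uniform in $X\in\cC$. Let
$H=\log(X^{-1/2}UX^{-1/2})$ and $E=X^{1/2}HX^{1/2}$. From $H\preceq e^H-I$ we
get $E\preceq U-X$. Hence $X+tE\in\cC$ for small $t>0$, and $E$ is a tangent
direction. Moreover, $\inprod{\nabla g(X)}{E}=g(U)-g(X)$. By \eqref{eq:test1},
it suffices to show that
\begin{equation}\label{eq:bl-goal}
h(X)-h(X-\mu E)+\mu\big(h(X)-h(U)\big)\ge0.
\end{equation}

Consider one term of $h$, and drop its index and weight. Set
\[
N=AXA^T+\rho I,\qquad
V=\begin{bmatrix}X^{1/2}A^T\\ \sqrt\rho\,I\end{bmatrix}N^{-1/2},\qquad
\hat H=\diag(H,0),
\]
so that $V^TV=I$, and define symmetric matrices $F$ and $L$ by
\[
F=V^T\hat HV=N^{-1/2}AEA^TN^{-1/2},\qquad
e^L=V^Te^{\hat H}V=N^{-1/2}(AUA^T+\rho I)N^{-1/2}.
\]
The term contributes $\log\det(I-\mu F)+\mu\tr L$ to \eqref{eq:bl-goal}. Since
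$U\succ0$ and $X\preceq C$, the matrix $\hat H$ is bounded below and $N$ is
bounded above. Since $N\succeq\rho I$, both $L$ and $F\preceq e^L-I$ are
bounded above.

Let $(\eta_k,u_k)$ and $(\theta_l,u'_l)$ be orthonormal eigenpairs of $\hat H$
and $L$. Put $w_{kl}=(u_k^TVu'_l)^2$ and $z_{kl}=\eta_k-\theta_l$. For each $l$
we have $\sum_kw_{kl}=\sum_kw_{kl}e^{z_{kl}}=1$. The $z_{kl}$ are bounded
below, so for a constant $c_1>0$,
\[
\tr L-\tr F=\sum_{k,l}w_{kl}(e^{z_{kl}}-1-z_{kl})
\ge c_1\sum_{k,l}w_{kl}z_{kl}^2=c_1\|R\|^2,\qquad R=\hat HV-VL.
\]
Now $V^TR=F-L$, and the lower block of $R$ is $-\sqrt\rho\,N^{-1/2}L$. Thus
$\|F-L\|$ and $\|L\|$ are at most constant multiples of $\|R\|$, and
$\tr L-\tr F\ge c_2\|F\|^2$ for a constant $c_2>0$.

Choose $\mu\in(0,c_2]$ so small that $\mu F\preceq I/2$ for all $X\in\cC$. The
inequality $\log(1-s)\ge-s-s^2$, valid for $s\le1/2$, yields
\[
\log\det(I-\mu F)+\mu\tr L\ge\mu(\tr L-\tr F)-\mu^2\|F\|^2\ge0.
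\]
The smallest of the $q$ resulting values of $\mu$ gives \eqref{eq:bl-goal}. The
rate follows from the proof of Theorem~\ref{thm:main}, which does not need
$\cC$ to be closed.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The extended PL condition says that, at the new iterate, the DCA model exceeds
$f$ by at least $\mu$ times the optimality gap. The model equals $f$ at the old
iterate and is smallest at the new one, and this is the whole proof of the
theorem of Yao and Jiang. The same formula for the dual distance verifies the
condition, with one test point, for the private-message and Brascamp--Lieb
problems. We have not determined for which parameters it holds in the
common-message problem.

\end{document}
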